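# Optimal control of convex evolution inclusions under pointwise integrability

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex Bolza problem over an implicit evolution inclusion is studied in separable Banach spaces. The usual growth estimate is replaced by a condition tested in one direction at a time: small constant shifts of one trajectory must admit integrable controls, velocities and costs. We also assume that the sets of admissible states have interior points, that an endpoint qualification holds and that the value is finite. If the state space contains no complemented copy of $\ell^1$, strong duality holds with dual attainment, and an Euler–Lagrange system characterizes the optimal pairs. Unbounded velocities and state constraints are allowed. The restriction on the space is shown to be necessary. In an arbitrary separable space the conclusions persist when a concentration defect is less than $1$, and this constant is sharp. In every infinite-dimensional separable space the adjoint state may have infinite variation.

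**Keywords:** evolution inclusion; optimal control; strong duality; system of optimality; state constraints; Gelfand integral; complemented copies of $\ell^1$

## 1. Introduction

Let $J:=[0,T]$. We consider the controlled inclusion

$$(x_t,u_t,\dot x_t)\in E(t)\ \text{ a.e.},\qquad x_0\in\Omega, \tag{1}$$

where the sets $E(t)\subset X\times U\times X$ are closed and convex, and the convex problem

$$(P):\qquad \inf\Big\{g(x_0,x_T)+\int f(t,x_t,u_t)\,dt\ :\ (x,u)\text{ satisfies (1)}\Big\}.$$

Mokhtar-Kharroubi (2023, Theorem 6) derives an optimal pair and a Lipschitz adjoint state for $(P)$. He works in reflexive spaces with a coercive objective, and assumes that $\operatorname{int}E(t)\ne\varnothing$ and that, for some $\omega\in L^\infty_+$,

$$\|c\|\le\omega_t(1+\|a\|)+\delta\|b\|^r\quad\text{for all }(a,b,c)\in E(t). \tag{2}$$

In finite dimensions much less is needed. Apart from an endpoint condition, Rockafellar (1971a) only asks that each fixed state admit one integrable velocity with integrable cost. State constraints are treated in Rockafellar (1972), and states of bounded variation in Pennanen and Perkkiö (2014). In $\mathbb R^n$ a pointwise condition of this kind is automatically uniform, because a ball lies in a simplex.

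The infinite-dimensional results known to us assume the uniformity. They require one integrable bound, or one integrable Lipschitz modulus, valid on a whole neighborhood of states. See Barbu and Precupanu (1978) for convex problems, and Mordukhovich (2007) and Frankowska and Sagara (2022) for nonconvex ones. These works also cover unbounded generators or nonconvex data, which are not considered here.

The pointwise and uniform requirements differ in infinite dimensions. For instance, in $\ell^2$ let $A_ta:=2^nn^{-1}a^ne_1$ for $t\in(2^{-n},2^{1-n}]$, where $a^n$ is the $n$-th coordinate. Then $\int_0^1\|A_ta\|\,dt<\infty$ for every $a$, while $\int_0^1\|A_t\|\,dt=\infty$.

We determine the separable Banach spaces in which pointwise integrability suffices: they are exactly those without a complemented copy of $\ell^1$. This class includes the reflexive spaces, $c_0$ and $C[0,1]$. The adjoint state must then be sought among weak\* integrals, since it need not have bounded variation.

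Several ideas come from earlier work. Our smallness condition on short time intervals is modeled on the perturbation theorem of Miyadera (1966) and Voigt (1977). For *linear* operators into a Lebesgue–Bochner space $L^1$, it is known that the image of the unit ball is uniformly integrable when the domain has no complemented $\ell^1$. See Preußler and Schwenninger (2026, Proposition 2.2), who deduce this from results of Bombal and apply it to semigroups. Proposition 1(iii) below is a convex, infinitesimal counterpart. The use of the Yosida–Hewitt decomposition for integral functionals follows Rockafellar (1971b).

Let us fix the notation. The measure of $S\subset J$ is $|S|$, and integrals without a domain are over $J$. The closed unit ball of $X$ is $B$, and $\iota_C$ is the indicator function of $C$. The space $A^1_X$ of *arcs* consists of the indefinite Bochner integrals, with the norm $\|x\|_A:=\|x_0\|+\|\dot x\|_{L^1}$. For separable $X$, the dual of $L^1_X$ is the space of essentially bounded, weak\* measurable functions $J\to X^*$. We write $0\in\operatorname{core}C$ when every vector has a positive multiple in the convex set $C$.

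## 2. Main assumptions and results

Throughout, $X$ and $U$ are separable real Banach spaces and $1\le r<\infty$. The multimap $E$ has closed convex values and a Lebesgue$\,\otimes\,$Borel measurable graph. The function $f$ is measurable in the same sense, and $f(t,\cdot,\cdot)$ is convex and l.s.c. with values in $\mathbb R\cup\{+\infty\}$. The set $\Omega$ is closed and convex, and $g$ is proper, convex and l.s.c. Put

$$L(t,a,b,c):=f(t,a,b)+\iota_{E(t)}(a,b,c),\qquad G:=g+\iota_{\Omega\times X},$$

$$\widetilde L(t,a,b,c):=\|b\|^r+\|c\|+\max\{L(t,a,b,c),0\}.$$

On $A^1_X\times L^r_U\times L^1_X$ define $\Phi(x,u,v):=\int\widetilde L(t,x_t,u_t,v_t)\,dt$. This functional is convex, and it is l.s.c. by Fatou's lemma. Let $I(x,u,v):=\int L(t,x_t,u_t,v_t)\,dt\in[-\infty,\infty)$ on $\operatorname{dom}\Phi$, and $I:=+\infty$ elsewhere.

A *process* is a pair $(x,u)$ with $\Phi(x,u,\dot x)<\infty$. It is *feasible* if also $G(x_0,x_T)<\infty$. Problem $(P)$ is to minimize $\varphi(x,u):=G(x_0,x_T)+I(x,u,\dot x)$ over the feasible pairs.

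Our hypotheses are expressed through the convex marginal function

$$m(t,a):=\inf_{b,c}\widetilde L(t,a,b,c),\qquad D(t):=\{a:m(t,a)<\infty\}.$$

An arc $x$ is called **regular** if

$$\forall a\in X\ \ \exists\varepsilon>0:\qquad\int m(t,x_t+\varepsilon a)\,dt<\infty. \tag{3}$$

The shifted arc in (3) is not required to solve the inclusion, and no uniformity in $a$ is required. Put

$$K_x(S,\rho):=\sup_{\|a\|\le\rho}\int_Sm(t,x_t+a)\,dt,\qquad\theta(x):=\inf_{\rho,\delta>0}\ \frac1\rho\sup_{|S|\le\delta}K_x(S,\rho).$$

We call $\theta(x)$ the *concentration defect* of $x$. It vanishes under the uniform condition

$$\exists\rho>0,\ \exists k\in L^1_+:\qquad m(t,x_t+a)\le k_t\ \text{ for all }a\in\rho B. \tag{4}$$

The main theorem uses three conditions.

**(H1)** $\operatorname{int}D(t)\ne\varnothing$ for a.e. $t$.

**(H2)** There is a process $(\bar x,\bar u)$ such that $\bar x$ is regular and $\theta(\bar x)<1$.

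**(H3)** One of the following holds:

- (a) $G(\bar x_0,\cdot)$ is finite near $\bar x_T$;
- (b) $0\in\operatorname{core}(\mathcal R-\operatorname{dom}G)$, where $\mathcal R$ is the set of endpoint pairs $(x_0,x_T)$ of processes.

The paper has three parts.

(I). Sections 3 and 4 contain the tools. If $X$ has no complemented copy of $\ell^1$, every regular arc has defect $0$ (Proposition 1). The inequality in (H2) is then automatic.

(II). Section 5 concerns the inclusion. We prove stability under (H2) (Theorem 1) and solvability for every control under a weakened form of (2) (Theorem 2).

(III). Section 6 concerns $(P)$. An optimal pair is obtained in reflexive spaces under growth and coercivity conditions (Theorem 3). The main result, Theorem 4, gives strong duality and the system of optimality under (H1)–(H3) when the value is finite. Section 7 shows that the condition on $X$, the constant $1$ and the class of adjoint states cannot be improved (Theorem 5 and Proposition 3).

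## 3. The preliminaries

Four classical facts will be used.

**(F1)** (Castaing and Valadier, 1977, Chapter III.) Let $Z$ be a separable Banach space and let $k$ be a product measurable extended real function on $J\times Z$. Then $t\mapsto\inf k(t,\cdot)$ is measurable. If this infimum is less than a measurable function $\eta_t$, there is a measurable $z$ with $k(t,z_t)<\eta_t$. In particular, $\int m(t,x_t)\,dt=\inf_{u,v}\Phi(x,u,v)$, and likewise on measurable subsets of $J$.

**(F2)** (Robinson, 1976; Ursescu, 1975.) A multimap between Banach spaces with closed convex graph is metrically regular around each point of its graph whose value lies in the core of the range. In particular, let $Y,Z$ be Banach spaces, let $k:Y\times Z\to[0,\infty]$ be convex and l.s.c., and let $\mu(y):=\inf_zk(y,z)$. If $0\in\operatorname{core}\operatorname{dom}\mu$, then $\mu$ is bounded near $0$. This follows by considering the multimap $(z,\alpha)\mapsto\{y:k(y,z)\le\alpha\}$.

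**(F3)** (Bessaga and Pełczyński, 1958.) Suppose that $X$ has no complemented copy of $\ell^1$. If $a_n^*\in X^*$ and $\sum_n|\langle a_n^*,a\rangle|<\infty$ for every $a\in X$, then $\sum_n a_n^*$ converges in norm.

**(F4)** (Yosida and Hewitt, 1952.) The space $(L^\infty)^*$ is the topological direct sum of $L^1$ and the space of singular functionals. A functional $\nu$ is singular if there are sets $S_k$ with $|S_k|\to0$ such that $\nu(\psi)=\nu(1_{S_k}\psi)$ for all $\psi$ and $k$.

We need a space that contains the arcs and is stable under multiplication by indicator functions. Let $\mathcal Y$ consist of the classes of functions

$$y_t=\sum_n\phi_n(t)a_n,\qquad\phi_n:J\to[0,1]\text{ measurable},\quad\sum_n\|a_n\|<\infty.$$

Let $\|y\|_\pi$ be the infimum of $\sum\|a_n\|$ over all such representations. This is a norm, with $\|y\|_{L^\infty}\le\|y\|_\pi$ and $\|\psi y\|_\pi\le2\|\psi\|_\infty\|y\|_\pi$ for $\psi\in L^\infty$.

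If $y\in A^1_X$ and $\varepsilon>0$, we can write $\dot y=\sum1_{S_n}c_n$ with $\sum|S_n|\,\|c_n\|\le\|\dot y\|_{L^1}+\varepsilon$. Integrating gives

$$A^1_X\subset\mathcal Y,\qquad\|y\|_\pi\le\|y\|_A. \tag{5}$$

It also shows that the arcs $\phi a$, with $\phi$ scalar and absolutely continuous, span a dense subspace of $A^1_X$.

An **adjoint state** is given by three objects:

- a vector $p_{0-}\in X^*$;
- a function $w:J\to X^*$ with $\langle w,a\rangle\in L^1$ for every $a\in X$;
- an $X^*$-valued function $\sigma$ on the Borel sets such that $\langle\sigma(\cdot),a\rangle$ is a finite signed measure for every $a\in X$.

It is denoted by $p$, where

$$p_t:=p_{0-}+\int_0^tw_s\,ds+\sigma([0,t]) \tag{6}$$

and the integral is the weak\* (Gelfand) integral. By the closed graph and uniform boundedness theorems, $\int|\langle w_t,a\rangle|\,dt\le C\|a\|$ and $\sigma$ is bounded. Hence $p$ is bounded, and $\int|\langle w_t,y_t\rangle|\,dt\le C\|y\|_\pi$ on $\mathcal Y$. For an arc $x$ put

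$$\int\langle d\sigma,x\rangle:=\langle\sigma(J),x_T\rangle-\int\langle\sigma([0,t]),\dot x_t\rangle\,dt.$$

For $x=\phi a$ this is the integral of $\phi$ against $\langle\sigma,a\rangle$. The identity

$$\int\langle w_t,x_t\rangle\,dt+\int\langle d\sigma,x\rangle+\int\langle p_t,\dot x_t\rangle\,dt=\langle p_T,x_T\rangle-\langle p_{0-},x_0\rangle \tag{7}$$

holds for $x=\phi a$ by scalar integration by parts. By density it holds for all arcs.

## 4. The marginal function of the inclusion

**Lemma 1** *For every arc $x$, every measurable $S\subset J$ and every $y\in\mathcal Y$ with $\|y\|_\pi<\rho$,*

$$\int_Sm(t,x_t+y_t)\,dt\le\int_Sm(t,x_t)\,dt+K_x(S,\rho).$$

**Proof** We first show that

$$m\Big(t,\sum\lambda_nz_n\Big)\le\sum\lambda_nm(t,z_n)$$

for bounded $(z_n)$ and $\lambda_n>0$ with $\sum\lambda_n=1$. Suppose the right side is finite, and choose $(b_n,c_n)$ with $\widetilde L(t,z_n,b_n,c_n)\le m(t,z_n)+\varepsilon$. Since $\widetilde L\ge\|b\|^r+\|c\|$, the series $\sum\lambda_n(b_n,c_n)$ converges absolutely. Convexity and lower semicontinuity of $\widetilde L(t,\cdot)$ give the inequality up to $\varepsilon$.

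Now write $y=\sum\lambda_n\phi_na_n$ with such weights $\lambda_n$, with $0\le\phi_n\le1$ and with $\|a_n\|\le\rho$. As $m$ is convex and nonnegative,

$$m(t,x_t+y_t)\le\sum\lambda_nm(t,x_t+\phi_n(t)a_n)\le m(t,x_t)+\sum\lambda_nm(t,x_t+a_n).$$

Integration over $S$ ends the proof. ■

**Proposition 1**

*(i). An arc $x$ is regular iff $K_x(J,\rho)<\infty$ for some $\rho>0$.*

*(ii). Every arc is regular if*

$$\int m(t,a)\,dt<\infty\quad\text{for each }a\in X. \tag{8}$$

*(iii). If $X$ has no complemented copy of $\ell^1$, then $\theta(x)=0$ for every regular arc $x$.*

**Proof** *(i).* Apply (F1) and (F2) to the function $(a,(u,v))\mapsto\Phi(x+a,u,v)$. The converse is immediate.

*(ii).* Let $x$ be an arc and $s\in J$. The constant arc with value $x_s$ is regular, so $K_{x_s}(J,\rho_s)<\infty$ for some $\rho_s>0$. Choose a relatively open interval $J_s\ni s$ with $\int_{J_s}\|\dot x\|<\rho_s/4$. The arc that equals $x-x_s$ on $J_s$ and is constant on either side has norm less than $\rho_s/2$. By (5) and Lemma 1, $\int_{J_s}m(t,x_t+a)\,dt<\infty$ for $\|a\|\le\rho_s/2$. Finitely many intervals $J_s$ cover $J$, so $x$ is regular.

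*(iii).* Suppose that $0<\vartheta<\theta(x)$. Fix $\rho_0$ with $K:=K_x(J,2\rho_0)<\infty$ and put $\rho_n:=2^{-n}\rho_0$. We choose inductively $a_n\in\rho_nB$ and sets $S_n'$ with

$$\int_{S_n'}m(t,x_t+a_n)\,dt>\vartheta\rho_n.$$

The measure of $S_n'$ can be taken arbitrarily small, so we may also require

$$\int_{S_n'}m(t,x_t)\,dt\le\frac{\vartheta\rho_n}4,\qquad\int_{S_n'}m(t,x_t+a_k)\,dt\le2^{-n}\frac{\vartheta\rho_k}2\quad(k<n).$$

The sets $S_n:=S_n'\setminus\bigcup_{k>n}S_k'$ are disjoint. The nonnegative convex functions $M_n(a):=\int_{S_n}m(t,x_t+a)\,dt$ satisfy

$$M_n(a_n)\ge\frac{\vartheta\rho_n}2,\qquad M_n(0)\le\frac{\vartheta\rho_n}4,\qquad\sum_nM_n\le K\ \text{ on }2\rho_0B.$$

Thus $M_n$ has a subgradient $a_n^*$ at $a_n$, and $\|a_n^*\|\le K/\rho_0$. From $\langle a_n^*,a_n\rangle\ge M_n(a_n)-M_n(0)$ we get $\|a_n^*\|\ge\vartheta/4$.

On the other hand, for $\|a\|\le\rho_0$,

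$$\langle a_n^*,\pm a\rangle\le M_n(\pm a)+\langle a_n^*,a_n\rangle\le M_n(\pm a)+2^{-n}K.$$

Hence $\sum_n|\langle a_n^*,a\rangle|\le3K$. By (F3), $\|a_n^*\|\to0$, a contradiction. ■

An *integrable seminorm* is a function $q(t,a)$ that is measurable in $t$, is a continuous seminorm in $a$, and satisfies $\int q(t,a)\,dt<\infty$ for each $a$. Put

$$\kappa_q(\delta):=\sup\Big\{\int_Sq(t,a)\,dt:\ |S|\le\delta,\ a\in B\Big\}.$$

**Lemma 2** *The function $\kappa_q$ is finite, and $\int_Sq(t,y_t)\,dt\le\kappa_q(|S|)\|y\|_A$ for every arc $y$. If $X$ has no complemented copy of $\ell^1$, then $\kappa_q(0+)=0$.*

**Proof** Take $E(t)=X\times U\times X$ and $f=q$. Then $m=q$, the zero arc is regular, and $\theta(0)=\kappa_q(0+)$. Apply Proposition 1, Lemma 1 and homogeneity. ■

## 5. The control of the inclusion

### 5.1. Stability

Put $\Lambda(x,u,v):=(x_0,\dot x-v)\in X\times L^1_X$. The next lemma solves the perturbed inclusion without any compactness.

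**Lemma 3** *Let $\bar\xi=(\bar x,\bar u,\bar v)\in\operatorname{dom}\Phi$, $\rho>0$ and $0<\vartheta<1$. Let $J_1,\dots,J_N$ be consecutive intervals partitioning $J$, with*

$$\int_{J_j}\big(\|\bar v_t\|+m(t,\bar x_t)\big)\,dt+K_{\bar x}(J_j,\rho)<\vartheta\rho\qquad(1\le j\le N). \tag{9}$$

*There is $\varepsilon>0$, depending only on $N$ and $\vartheta$, with the following property. Whenever $\|d\|+\|e\|_{L^1}\le\varepsilon\rho$, some $\xi=(x,u,v)\in\operatorname{dom}\Phi$ satisfies*

$$\Lambda\xi=\Lambda\bar\xi+(d,e),\qquad\|x-\bar x\|_A\le\rho.$$

**Proof** Put $\beta:=(1-\vartheta)/2$ and $\kappa:=\vartheta/(1-\beta)<1$. Equip $X\times L^1_X$ with the equivalent norm

$$\|(d,e)\|_\beta:=\|d\|+\sum_{j=1}^N\beta^j\|e\|_{L^1(J_j)}.$$

The set

$$\mathcal B:=\{\xi:\ \|x-\bar x\|_A\le\rho,\ \Phi(\xi)\le\Phi(\bar\xi)+N\rho\}$$

is closed, convex and bounded. The set $\mathcal C:=\Lambda(\mathcal B-\bar\xi)$ is convex and contains $0$.

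Say that $\zeta=(d,e)$ has *type $0$* if $e=0$, and *type $j\ge1$* if $d=0$ and $e$ vanishes outside $J_j$. Let $\zeta$ have type $j$, with $\|d\|+\|e\|_{L^1}<\rho$. Put $x_t:=\bar x_t+d+\int_0^te$.

On the intervals $J_k$ with $k<j$ we have $x=\bar x$, and there we keep $(u,v)=(\bar u,\bar v)$. On each remaining interval, Lemma 1, (9) and (F1) provide $(u,v)$ with

$$\int_{J_k}\big(\widetilde L(t,x_t,u_t,v_t)+\|\bar v_t\|\big)\,dt<\vartheta\rho.$$

Then $\xi=(x,u,v)\in\mathcal B$ and $\Lambda(\xi-\bar\xi)=\zeta-(0,v-\bar v)$. Therefore

$$\|\zeta-\Lambda(\xi-\bar\xi)\|_\beta\le\vartheta\rho\sum_{k\ge j}\beta^k\le\kappa\rho\beta^j. \tag{10}$$

Let $O$ be the open $\|\cdot\|_\beta$-ball of radius $\beta^N\rho$. Every $\zeta\in O$ can be written as $\sum_{j=0}^N\lambda_j\zeta_j$, where $\zeta_j$ has type $j$ and unweighted norm less than $\rho$, $\lambda_j>0$, and $\sum\lambda_j\beta^j<\beta^N$. In particular $\sum\lambda_j<1$. By (10) and convexity, $O\subset\mathcal C+\kappa O$.

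Iterating this inclusion, we get $\zeta=\sum_{k\ge0}\kappa^k\Lambda(\xi^k-\bar\xi)$ with $\xi^k\in\mathcal B$. The point $\xi:=\sum_k(1-\kappa)\kappa^k\xi^k$ lies in $\mathcal B$, and $\Lambda(\xi-\bar\xi)=(1-\kappa)\zeta$. Thus $(1-\kappa)O\subset\mathcal C$, and any $\varepsilon<(1-\kappa)\beta^N$ will do. ■

**Theorem 1** *Under (H2) there are $\eta,C>0$ with the following property. Whenever $\|d\|+\|e\|_{L^1}\le\eta$, there is a pair $(x,u)$ such that*

$$x_0=\bar x_0+d,\qquad\Phi(x,u,\dot x-e)<\infty,\qquad\|x-\bar x\|_A\le C(\|d\|+\|e\|_{L^1}).$$

**Proof** Choose $\vartheta$ with $\theta(\bar x)<\vartheta<1$. By the definition of $\theta$, condition (9) holds for $\bar\xi=(\bar x,\bar u,\dot{\bar x})$, some $\rho$ and a sufficiently fine partition. For $(d,e)\ne0$, apply Lemma 3 to the positive multiple of $(d,e)$ of norm $\varepsilon\rho$, and take a convex combination of the result with $\bar\xi$. This gives the claim with $\eta=\varepsilon\rho$ and $C=1/\varepsilon$. ■

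### 5.2. Existence of controlled solutions

Let $\omega\in L^1_+$, $\delta>0$, and let $q$ be an integrable seminorm. In place of (2) we consider

$$\|c\|\le\omega_t+q(t,a)+\delta\|b\|^r. \tag{11}$$

**Theorem 2** *Suppose that for every $(t,a,b)$ there is at least one $c$ satisfying (11) with $(a,b,c)\in E(t)$. Suppose also that $\kappa_q(0+)<1$, which is automatic if $X$ has no complemented copy of $\ell^1$. Then for every $(d,u,e)\in X\times L^r_U\times L^1_X$ there is an arc $x$ with*

$$x_0=d,\qquad(x_t,u_t,\dot x_t-e_t)\in E(t)\ \text{ a.e.}$$

*The solution multimap $(d,u,e)\mapsto\{x\}$ is pseudo-Lipschitz around every point of its graph.*

**Proof** Fix $u$. Consider the data $E^u(t):=\{(a,b,c):(a,u_t,c)\in E(t)\}$ and $f=0$. Their marginal function is at most $\omega_t+\delta\|u_t\|^r+q(t,a)$. By (F1), some triple $\bar\xi=(0,0,\bar v)$ lies in the corresponding $\operatorname{dom}\Phi$.

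Fix $\vartheta<1$ and a partition with $\kappa_q(|J_j|)<\vartheta$ for all $j$. Then (9) holds for all large $\rho$, with the same $N$ and $\vartheta$. By Lemma 3, $\Lambda$ maps $\operatorname{dom}\Phi$ onto $X\times L^1_X$, which proves existence.

The solution multimap thus has full domain, and its graph is closed and convex. The last assertion is (F2) applied to its inverse. ■

## 6. The optimal control problem

### 6.1. Existence of an optimal pair

**Theorem 3** *Let $X$ and $U$ be reflexive, let $r>1$, and suppose that a feasible pair exists. Assume that:*

*(I). Inequality (11) holds for all $(a,b,c)\in E(t)$.*

*(II). $f(t,a,b)\ge\alpha\|b\|^r-\omega_t$ for some $\alpha>0$.*

*(III). There is $C_0$ such that, for every $R>0$, the function $G(a_0,a_1)-R\|a_0\|+C_0\|a_1\|$ is bounded below.*

*Then $(P)$ has an optimal pair.*

**Proof** Let $(\bar x,\bar u)$ be feasible and put $\bar v:=\dot{\bar x}$. Define $\mu\in L^r$ by

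$$\mu_t^r:=1+\|\bar v_t\|+\omega_t+q(t,\bar x_t)+\|\bar u_t\|^r.$$

Given $(a,b,c)\in E(t)$, let $\lambda:=\mu_t/(\mu_t+\|b-\bar u_t\|)$. Apply (11) to the point $(1-\lambda)(\bar x_t,\bar u_t,\bar v_t)+\lambda(a,b,c)$ of $E(t)$, whose second component has norm at most $2\mu_t$. Dividing by $\lambda$, we get

$$\|c-\bar v_t\|\le q(t,a-\bar x_t)+(1+2^r\delta)\,\mu_t^{r-1}\big(\mu_t+\|b-\bar u_t\|\big).$$

So for every process $(x,u)$, the arc $y:=x-\bar x$ satisfies

$$\|\dot y_t\|\le q(t,y_t)+k_t,\qquad k_t:=(1+2^r\delta)\,\mu_t^{r-1}\big(\mu_t+\|u_t-\bar u_t\|\big). \tag{12}$$

By Lemma 2, there is a partition $0=t_0<\dots<t_N=T$ with $\kappa_q(t_j-t_{j-1})\le1/2$. Put $n_j:=\|y_0\|+\int_0^{t_j}\|\dot y\|$. Lemma 2, applied to $y$ stopped at $t_j$, gives $n_j-n_{j-1}\le n_j/2+\|k\|_{L^1}$. By induction and Hölder's inequality,

$$\|x\|_A\le C(1+\|x_0\|+\|u\|_{L^r}).$$

Together with (II) and (III), this shows that a minimizing sequence is bounded in $A^1_X\times L^r_U$. Its derivatives are uniformly integrable, by (12), Lemma 2 and Hölder's inequality.

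As $X$ is reflexive, bounded uniformly integrable subsets of $L^1_X$ are relatively weakly compact (Diestel and Uhl, 1977, Theorem IV.2.1). So a subsequence converges weakly in $A^1_X\times L^r_U$. The functional $\varphi$ is convex, and it is l.s.c. by (II) and Fatou's lemma. Hence the weak limit is optimal. ■

### 6.2. Duality and system of optimality

The implicit state constraint of $(P)$ is the convex set

$$\mathcal D:=\Big\{x\in A^1_X:\int m(t,x_t)\,dt<\infty\Big\}.$$

Let $L^*$ be the conjugate of $L$ in $(a,b,c)$. When $\operatorname{val}(P)$ is finite, the dual objective at an adjoint state $p$ is

$$\Psi(p):=-G^*(p_{0-},-p_T)-\int L^*(t,w_t,0,p_t)\,dt-\sup_{x\in\mathcal D}\int\langle d\sigma,x\rangle.$$

The integrand is measurable by (F1), and any feasible pair gives it an integrable minorant. Thus $\Psi(p)\in[-\infty,\infty)$.

**Theorem 4** *Assume that (H1)–(H3) hold and that $\operatorname{val}(P)$ is finite. The inequality $\theta(\bar x)<1$ in (H2) may be omitted if $X$ has no complemented copy of $\ell^1$. Then:*

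*(i). $\operatorname{val}(P)=\max_p\Psi(p)$.*

*(ii). A feasible pair $(\hat x,\hat u)$ is optimal iff some adjoint state satisfies*

$$\begin{cases}(w_t,0,p_t)\in\partial L(t,\hat x_t,\hat u_t,\dot{\hat x}_t)\quad\text{a.e.},\\[2pt](p_{0-},-p_T)\in\partial G(\hat x_0,\hat x_T),\\[2pt]\int\langle d\sigma,x-\hat x\rangle\le0\quad\text{for all }x\in\mathcal D.\end{cases} \tag{13}$$

*(iii). If (13) holds and $\hat x$ is regular, then $\sigma=0$. In particular this is so under (8).*

*(iv). If $X$ has no complemented copy of $\ell^1$, the measures $S\mapsto\int_Sw$ and $\sigma$ are countably additive in norm. Hence $p$ is norm continuous when $\sigma=0$.*

*(v). If $\bar x$ satisfies (4), then $\int\|w_t\|\,dt<\infty$ for every maximizer of $\Psi$.*

**Proof** The remark on $\theta(\bar x)$ is Proposition 1(iii). For a feasible pair $(x,u)$ and an adjoint state $p$, identity (7) gives

$$\begin{aligned}\varphi(x,u)-\Psi(p)={}&\big[G(x_0,x_T)+G^*(p_{0-},-p_T)-\langle p_{0-},x_0\rangle+\langle p_T,x_T\rangle\big]\\&+\int\big[L(t,x_t,u_t,\dot x_t)+L^*(t,w_t,0,p_t)-\langle w_t,x_t\rangle-\langle p_t,\dot x_t\rangle\big]\,dt\\&+\sup_{z\in\mathcal D}\int\langle d\sigma,z-x\rangle.\end{aligned}$$

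The three terms are nonnegative, and they all vanish iff (13) holds at $(x,u)$. So (i) and (ii) follow once we find $p$ with $\Psi(p)\ge\operatorname{val}(P)$. This takes five steps.

*Step 1. A multiplier for the dynamics.* Condition (H3)(a) implies (H3)(b). Indeed, for small $(d_0,d_1)$, Theorem 1 gives a process with $x_0=\bar x_0+d_0$ and $x_T$ near $\bar x_T$. Then $(x_0,x_T)-(d_0,d_1)\in\operatorname{dom}G$.

For $(e,d)\in L^1_X\times X^2$ define the convex function

$$V(e,d):=\inf_{x,u}\big\{I(x,u,\dot x-e)+G((x_0,x_T)-d)\big\}.$$

Define $\widetilde V\ge V$ in the same way, with $\Phi$ and $\max\{G,0\}$ in place of $I$ and $G$.

Fix $(e,d)$. By Theorem 1, $(\varepsilon e,d')\in\operatorname{dom}\widetilde V$ for some $\varepsilon>0$ and some $d'$. By (H3)(b), $(0,\varepsilon'(\varepsilon d-d'))\in\operatorname{dom}\widetilde V$ for some $\varepsilon'>0$. A convex combination of these two points equals $\frac{\varepsilon\varepsilon'}{1+\varepsilon'}(e,d)$. Thus $0\in\operatorname{core}\operatorname{dom}\widetilde V$.

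By (F2), $V$ is bounded above near $0$. Since $V(0)=\operatorname{val}(P)$ is finite, $V$ has a subgradient $(-p,-\pi)$ at $0$. Here $p:J\to X^*$ is bounded and weak\* measurable, and $\pi=(\pi_0,\pi_1)\in X^*\times X^*$.

Use the subgradient inequality with $e=\dot x-v$ and $d=(x_0,x_T)-z$, and take the supremum over $z\in\operatorname{dom}G$. We obtain

$$I(x,u,v)-\int\langle p_t,v_t\rangle\,dt\ge c_*+\chi(x)\quad\text{for all }(x,u,v), \tag{14}$$

where

$$c_*:=\operatorname{val}(P)+G^*(\pi)\in\mathbb R,\qquad\chi(x):=-\int\langle p_t,\dot x_t\rangle\,dt-\langle\pi_0,x_0\rangle-\langle\pi_1,x_T\rangle.$$

*Step 2. Extension to $\mathcal Y$.* Put

$$h(t,a):=\inf_{b,c}\{L(t,a,b,c)-\langle p_t,c\rangle\}. \tag{15}$$

Then $h(t,\cdot)$ is convex with domain $D(t)$, and $h\le Cm$ for a constant $C$. Let $\widetilde{\mathcal D}:=\{y\in\mathcal Y:\int m(t,y_t)\,dt<\infty\}$. Define $H(y):=\int h(t,y_t)\,dt$ on $\widetilde{\mathcal D}$, and $H:=+\infty$ elsewhere on $\mathcal Y$.

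For $x\in\mathcal D$, the infimum over $(u,v)$ of the left side of (14) equals $H(x)$. To see this, choose nearly minimizing measurable $(u,v)$ in (15) by (F1). On the set where $\widetilde L(t,x_t,u_t,v_t)>n$, replace them by a fixed pair for which $\Phi$ is finite, and let $n\to\infty$. Hence $H\ge c_*+\chi$ on $A^1_X$.

The convex function

$$\Theta(y):=\inf_{x\in A^1_X}\{H(x+y)-\chi(x)\}$$

satisfies $\Theta(0)\ge c_*$. Taking $x=\bar x$ and using Proposition 1(i) and Lemma 1, we see that $\Theta$ is bounded above near $0$ in $\mathcal Y$. So it has a subgradient $\widetilde\chi\in\mathcal Y^*$ at $0$, and

$$H(x+y)-\chi(x)\ge c_*+\widetilde\chi(y)\qquad(x\in A^1_X,\ y\in\mathcal Y).$$

The choice $x=\bar x-y$, with $y\in A^1_X$, shows that $\widetilde\chi-\chi$ is bounded above on $A^1_X$, hence zero there. The choice $x=0$ gives

$$H\ge c_*+\widetilde\chi\quad\text{on }\mathcal Y. \tag{16}$$

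In particular, $t\mapsto h(t,y_t)$ is integrable for every $y\in\widetilde{\mathcal D}$.

*Step 3. Separation of the singular part.* For $y\in\mathcal Y$, apply (F4) to the functional $\psi\mapsto\widetilde\chi(\psi y)$:

$$\widetilde\chi(\psi y)=\int\psi\,Wy\,dt+\nu_y(\psi),\qquad Wy\in L^1,\quad\nu_y\text{ singular}.$$

The maps $y\mapsto Wy$ and $y\mapsto\nu_y$ are linear and bounded. By uniqueness, $W(\psi y)=\psi Wy$ and $\nu_{\psi y}(1)=\nu_y(\psi)$. Put $\nu(y):=\nu_y(1)$.

Let $y,z\in\widetilde{\mathcal D}$. Choose sets $S_k$ with $|S_k|\to0$ that carry both $\nu_y$ and $\nu_z$. Then $y^k:=1_{S_k}z+1_{J\setminus S_k}y$ lies in $\widetilde{\mathcal D}$, and $\nu(y^k)=\nu(z)$. Apply (16) to $y^k$ and let $k\to\infty$:

$$\int\big[Wy(t)-h(t,y_t)\big]\,dt+\nu(z)\le-c_*. \tag{17}$$

Hence $\bar\nu:=\sup_{\widetilde{\mathcal D}}\nu$ is finite.

Let $X_0=\{a_0=0,a_1,\dots\}$ be a countable dense $\mathbb Q$-linear subspace of $X$. Outside one null set, $a\mapsto Wa(t)$ is $\mathbb Q$-linear on $X_0$. Put

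$$k_n(t):=W\bar x(t)+Wa_n(t)-h(t,\bar x_t+a_n),\qquad k:=\sup_nk_n.$$

For $N\in\mathbb N$, choose measurably an index $n(t)$ that maximizes $k_n(t)$ among $n=0$ and those $n\le N$ for which $m(t,\bar x_t+a_n)\le N$. Then $y_t:=\bar x_t+a_{n(t)}$ defines an element of $\widetilde{\mathcal D}$, and $Wy(t)-h(t,y_t)=k_{n(t)}(t)$.

As $N\to\infty$, these functions increase to $k$, because $k_n(t)=-\infty$ where $m(t,\bar x_t+a_n)=\infty$. They dominate $k_0\in L^1$. By (17) and monotone convergence,

$$\int k\,dt+\bar\nu\le-c_*. \tag{18}$$

*Step 4. The density $w$.* Choose $\rho$ with $K_{\bar x}(J,\rho)<\infty$. For a.e. $t$, the convex set $D(t)$ contains $\bar x_t+(X_0\cap\rho B)$, so $\bar x_t\in\operatorname{int}\operatorname{cl}D(t)$. By (H1), $\bar x_t\in\operatorname{int}D(t)$.

By (F2), $m(t,\cdot)$ is locally bounded on $\operatorname{int}D(t)$. The convex function $h(t,\cdot)\le Cm(t,\cdot)$ is finite at $\bar x_t$. It is therefore proper, and continuous on $\operatorname{int}D(t)$. By (18), $k(t)<\infty$ a.e., and

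$$Wa(t)\le k(t)-W\bar x(t)+h(t,\bar x_t+a)\qquad(a\in X_0).$$

So the $\mathbb Q$-linear map $a\mapsto Wa(t)$ is bounded above near $0$, and it extends to some $w_t\in X^*$.

Since $W:\mathcal Y\to L^1$ is continuous, $Wa=\langle w,a\rangle$ for every $a\in X$. The relation $W(\psi y)=\psi Wy$ then gives $Wy(t)=\langle w_t,y_t\rangle$ for all $y\in\mathcal Y$. Consequently

$$k(t)=\sup_{a\in\bar x_t+X_0}\{\langle w_t,a\rangle-h(t,a)\}=\sup_{a\in X}\{\langle w_t,a\rangle-h(t,a)\}=L^*(t,w_t,0,p_t). \tag{19}$$

The middle equality follows from continuity on $\operatorname{int}D(t)$ and convexity along the segments joining $\bar x_t$ to points of $D(t)$.

*Step 5. The adjoint state.* For $a\in X$, the functional $\phi\mapsto\nu(\phi a)$ on $C(J)$ is a signed measure that depends linearly and boundedly on $a$. This defines $\sigma$. By density, $\nu(x)=\int\langle d\sigma,x\rangle$ for every arc $x$.

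Let $\widetilde p$ be the adjoint state (6) built from $\pi_0$, $w$ and $\sigma$. For every arc, $\chi(x)=\int\langle w_t,x_t\rangle\,dt+\int\langle d\sigma,x\rangle$. Comparing (7) with the definition of $\chi$ gives

$$\int\langle p_t-\widetilde p_t,\dot x_t\rangle\,dt+\langle\widetilde p_T+\pi_1,x_T\rangle=0.$$

Here $\dot x$ and $x_T$ can be chosen independently. So $\widetilde p=p$ a.e. and $\widetilde p_T=-\pi_1$. Since $\mathcal D\subset\widetilde{\mathcal D}$, relations (18) and (19) yield

$$\Psi(\widetilde p)\ge-G^*(\pi)-\int k\,dt-\bar\nu\ge c_*-G^*(\pi)=\operatorname{val}(P).$$

This proves (i) and (ii).

*(iii).* By Proposition 1(i) and Lemma 1, a regular arc is interior to $\mathcal D$. The last condition in (13) then forces $\int\langle d\sigma,\cdot\rangle$ to vanish on $A^1_X$, so $\sigma=0$. Under (8), every arc is regular by Proposition 1(ii).

*(iv).* For disjoint sets $S_n$, apply (F3) to the sequences $\int_{S_n}w$ and $\sigma(S_n)$. The first measure vanishes on points, so its distribution function is norm continuous.

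*(v).* Let $\rho$ and $k$ now be as in (4). For $a\in\rho B$ we have $L^*(t,w_t,0,p_t)\ge\langle w_t,\bar x_t+a\rangle-Ck_t$. Hence

$$\rho\|w_t\|\le L^*(t,w_t,0,p_t)-\langle w_t,\bar x_t\rangle+Ck_t,$$

and the right side is integrable. ■

Condition (H1) was used only to represent $W$ by a function with values in $X^*$. Without it, the system still holds in a scalar form.

**Proposition 2** *Let $(\hat x,\hat u)$ be optimal with finite cost, and let (H2) and (H3) hold with $(\bar x,\bar u)=(\hat x,\hat u)$. Then there is a bounded $p:J\to X^*$ such that $(p_0,-p_T)\in\partial G(\hat x_0,\hat x_T)$ and, with $h$ as in (15),*

$$h(t,\hat x_t)=L(t,\hat x_t,\hat u_t,\dot{\hat x}_t)-\langle p_t,\dot{\hat x}_t\rangle\quad\text{a.e.}$$

*Moreover, for each $a\in X$ the function $\langle p_t,a\rangle$ is absolutely continuous, and*

$$\frac d{dt}\langle p_t,a\rangle\le h(t,\hat x_t+a)-h(t,\hat x_t)\quad\text{a.e.}$$

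**Proof** Steps 1–3 remain valid. By (16), (15) and the Fenchel inequality for $G$,

$$c_*+\chi(\hat x)\le H(\hat x)\le I(\hat x,\hat u,\dot{\hat x})-\int\langle p_t,\dot{\hat x}_t\rangle\,dt\le c_*+\chi(\hat x).$$

Equality throughout gives the formula for $h(t,\hat x_t)$ and the inclusion $\pi\in\partial G(\hat x_0,\hat x_T)$.

Taking $y=\hat x$ in (17), we get $\nu(z)\le\nu(\hat x)$ on $\widetilde{\mathcal D}$. This set is a neighborhood of $\hat x$ in $\mathcal Y$, so $\nu=0$. Then (18) reads $\int k\le\int k_0$, whence $k=k_0$ a.e. Since any given $a$ can be included in $X_0$, we obtain $Wa(t)\le h(t,\hat x_t+a)-h(t,\hat x_t)$ a.e.

Finally, the comparison in Step 5 shows that $p$ has the representative $\langle p_t,a\rangle=\langle\pi_0,a\rangle+\int_0^tWa$, with $p_T=-\pi_1$. ■

We now recover Theorem 6 of Mokhtar-Kharroubi (2023). Two provisos used in its derivation are made explicit: the velocity sets are nonempty, and $g$ satisfies a qualification.

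**Corollary 1** *Let $X$ and $U$ be reflexive and $r>1$. Assume (2), conditions (II) and (III) of Theorem 3, and*

$$|f(t,a,b)|\le\omega'_t+\gamma(\|a\|+\|b\|^r),\qquad\omega'\in L^1_+.$$

*Suppose that for every $(t,a,b)$ there is $c$ with $(a,b,c)\in E(t)$, and that $g$ is continuous at the endpoints of some feasible pair. Then there are an optimal pair $(\hat x,\hat u)$ and a Lipschitz arc $p$ in $X^*$ such that*

$$(\dot p_t,0,p_t)\in N_{E(t)}(\hat x_t,\hat u_t,\dot{\hat x}_t)+\partial f(t,\hat x_t,\hat u_t)\times\{0\}\quad\text{a.e.},$$

$$(p_0,-p_T)\in\partial g(\hat x_0,\hat x_T)+N_\Omega(\hat x_0)\times\{0\}.$$

**Proof** Theorem 3, with $q(t,a)=\omega_t\|a\|$, gives an optimal pair. The choice $b=0$ shows that $D(t)=X$ and that (8) holds. So Theorem 4 applies, with $\sigma=0$.

The same choice gives, for all $a\in X$,

$$L^*(t,w_t,0,p_t)\ge\langle w_t,a\rangle-\omega_t\|p_t\|(1+\|a\|)-\omega_t'-\gamma\|a\|.$$

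The left side is finite a.e., so $\|w_t\|\le\omega_t\|p_t\|+\gamma$. As $X^*$ is separable, $w$ is strongly measurable. Thus $p$ is a Lipschitz arc with $\dot p=w$. The convex sum rule splits $\partial L$ and $\partial G$. ■

The adjoint state of that paper is $\hat p=-p$, with the sign of its derivative read as in formula (61) there.

The first proviso cannot simply be dropped. Take $X=U=\mathbb R$, $T=2$, $E(t)=[-1,1]\times\mathbb R\times[-1,1]$, $\Omega=\{0\}$, $f=b^2$ and $g=a_0^2-a_1$. Every optimal arc ends at $1$, and transversality requires $p_T=1$. For an absolutely continuous $p$, going backward in time forces $\dot{\hat x}=1$ and $p=1$ on all of $J$, which is impossible. Theorem 4 does apply here, with $\bar x=0$, and (13) holds with $\sigma$ the Dirac mass at $T$.

## 7. On the role of the state space

Call a problem $(P)$ *pointwise integrable* if (H1) and (8) hold, $g$ is finite everywhere, and $\operatorname{val}(P)$ is finite.

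**Theorem 5** *For a separable Banach space $X$ the following are equivalent.*

*(i). $X$ contains no complemented copy of $\ell^1$.*

*(ii). In every pointwise integrable problem on $X$, $\operatorname{val}(P)=\sup\Psi$.*

*(iii). In every such problem, each optimal pair satisfies (13) with some adjoint state.*

*(iv). In every such problem, the set of initial points of processes is open.*

*Moreover, for $X=\ell^1$, Theorems 1 and 4 become false if $\theta(\bar x)<1$ is replaced by $\theta(\bar x)\le1$.*

**Proof** Assume (i). By Proposition 1, every process satisfies (H2), and every feasible one satisfies (H3)(a). Theorems 4 and 1 give (ii)–(iv).

Suppose now that (i) fails. We construct one problem that violates (ii), (iii) and (iv). There are bounded biorthogonal sequences $(e_n)\subset X$ and $(e_n^*)\subset X^*$ such that the coordinates $a^n:=\langle e_n^*,a\rangle$ satisfy $\sum|a^n|\le C\|a\|$. Define $e^*\in X^*$ by $\langle e^*,a\rangle:=\sum a^n$.

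Let $T=1$, $t_n:=2^{1-n}$ and $J_n:=(t_{n+1},t_n]$ for $n\ge1$. For $t\in J_n$ put

$$A_ta:=2^na^{n+1}e_n,\qquad z_t:=e^*+\sum_{j=1}^{n-1}j\,e_{j+1}^*+n2^n(t_n-t)\,e_{n+1}^*.$$

The function $z$ is locally Lipschitz on $(0,1]$, with $\dot z_t=-A_t^*z_t$ and $z_1=e^*$. On $J_n$ we have $\langle z_t,e_n\rangle=n$ and $\|z_t\|\le C(n+1)$. So $\|z\|$ is integrable but unbounded. Take

$$Q_t:=\{k\in B:\langle z_t,k\rangle\ge0\},\qquad E(t):=\{(a,b,c):c-A_ta\in Q_t\},$$

together with $f:=\|b\|^r$, $g(a_0,a_1):=\langle e^*,a_1\rangle$ and $\Omega:=\{0\}$. Then $\operatorname{int}E(t)\ne\varnothing$ and $D(t)=X$. Condition (8) holds because $m(t,a)\le\|A_ta\|$ and $\int\|A_ta\|\,dt\le C\|a\|$.

Let $(x,u)$ be a process and put $k_t:=\dot x_t-A_tx_t\in Q_t$. Integrating $\frac d{dt}\langle z_t,x_t\rangle=\langle z_t,k_t\rangle$ over $[t_n,1]$ gives

$$\langle e^*,x_1\rangle-\int_{t_n}^1\langle z_t,k_t\rangle\,dt=\langle e^*,x_{t_n}\rangle+\sum_{j<n}(j-1)x_{t_n}^j+(n-1)x_{t_n}^n.$$

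For $j<n$ we have $\dot x^j=k^j$ on $[0,t_n]$. Hence the sum over $j<n$ equals $\sum_{j<n}(j-1)x_0^j+O(nt_n)$. Also $\sum_n|x_{t_n}^n|\le C\|x\|_A$, so $n\,x_{t_n}^n\to0$ along a subsequence. Along that subsequence,

$$\sum_{j<n}j\,x_0^j\ \longrightarrow\ \langle e^*,x_1\rangle-\int\langle z_t,k_t\rangle\,dt. \tag{20}$$

If $x_0=0$, then (20) gives $\langle e^*,x_1\rangle\ge0$. So $(0,0)$ is optimal, $\operatorname{val}(P)=0$, and the problem is pointwise integrable. By (20) again, no process starts at $\varepsilon\sum_jj^{-2}e_j$ for any $\varepsilon\ne0$. Thus (iv) fails.

Suppose that $\Psi(p)>-\infty$ for some adjoint state $p$. Since $\mathcal D=A^1_X$, we have $\sigma=0$. Finiteness of $L^*$ forces $w_t=-A_t^*p_t$ a.e., and finiteness of $G^*$ forces $p_1=-e^*$. The operators $A_t$ are uniformly bounded on each $[t_n,1]$, so Gronwall's lemma gives $p=-z$ on $(0,1]$. This contradicts the boundedness of $p$.

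Therefore $\Psi\equiv-\infty$, and (ii) fails. A solution of (13) would have $\Psi(p)=0$, so (iii) fails too.

Finally, in $\ell^1$ with its canonical basis we have $\int\|A_ta\|\,dt\le\|a\|$. So the zero arc has defect at most $1$, which proves the last assertion. ■

It remains to show that weak\* integrals are unavoidable, even in a Hilbert space and without state constraints.

**Proposition 3** *On every infinite-dimensional separable Banach space there is a pointwise integrable problem, with bounded velocities and $\operatorname{int}E(t)\ne\varnothing$, having an optimal pair for which the adjoint state in (13) exists, is unique and has infinite variation.*

**Proof** By the theorem of Dvoretzky and Rogers (1950), $X^*$ contains an unconditionally convergent series $\sum a_n^*$ with $\sum\|a_n^*\|=\infty$. With $T$ and $J_n$ as above, put $w_t:=2^na_n^*$ on $J_n$ and $p_t:=-\int_t^1w$. Take $g:=0$, $\Omega:=\{0\}$ and

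$$f(t,a,b):=\langle w_t,a\rangle+\|b\|^r,\qquad E(t):=X\times U\times\{c\in B:\langle p_t,c\rangle\le0\}.$$

Conditions (H1) and (8) hold, since $m(t,a)\le|\langle w_t,a\rangle|$. For a feasible pair, (7) gives

$$\int\langle w_t,x_t\rangle\,dt=-\int\langle p_t,\dot x_t\rangle\,dt\ge0.$$

So $(0,0)$ is optimal, and $p$ satisfies (13) with $\sigma=0$.

Conversely, since $\mathcal D=A^1_X$, any solution of (13) has $\sigma=0$. The first two conditions force its density to be $w$ and its final value to be $0$, so it equals $p$. The variation of $p$ is at least $\sum_n\|p_{t_n}-p_{t_{n+1}}\|=\sum_n\|a_n^*\|=\infty$. ■
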